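# The Scale-Free Price of Discretization in Convex Online Storage Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online storage controllers commonly represent the value of stored energy by a piecewise linear function on $M$ state-of-charge cells. Known error bounds for this step grow with the storage capacity, the price level, or the horizon. This paper asks what fraction of the optimal online penalty saving $M$ cells can guarantee when none of these scales is fixed. We consider finitely supported inputs whose slot cost is convex in the change of the state of charge. First, dynamic programming with linear interpolation on the uniform grid, started half full, loses at most a fraction $2/\sqrt M$, for every horizon and every input process. No grid chosen in advance certifies a better order: even for i.i.d. inputs, its computed long-run saving can fall short by a fraction arbitrarily close to $1/(2\sqrt M)$. Second, for i.i.d. inputs, we make the grid points decision variables of a single linear program. The resulting grid secures $M/(M+1)$ of the optimal long-run saving, and no placement of $M$ cells certifies a larger fraction in the worst case.**

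***Index Terms*—Storage control, wind power, dynamic programming, discretization, linear programming.**

## I. Introduction

A wind farm with a supply contract can use storage to reduce its mismatch penalties. Lu *et al.* [1] control the storage by a one-shot rule, which trades the current penalty against a value function of the state of charge (SoC). They compute this function on $M$ equal cells and report that 20 to 30 cells usually suffice. Similar piecewise linear functions underlie SoC-dependent market bids [2].

The available theory does not say when such a small $M$ is enough. The "price of discretization" in [1, Th. 3] is
$$\frac{L_FC^2+2MCp_{\max}}{M^2(1-\gamma)},$$
where $C$ is the capacity, $p_{\max}$ the largest price, $\gamma$ the discount factor, and $L_F$ a smoothness constant. For a large battery, or in a market with rare price spikes, this bound can exceed the entire penalty paid without storage.

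We therefore ask a scale-free question: *what fraction of the optimal saving can $M$ cells guarantee, whatever the capacity, the prices, and the mismatch sizes?* For convex slot costs and i.i.d. inputs, the worst-case shortfall of the certified long-run saving is of order $1/\sqrt M$ if the grid is fixed in advance. It is exactly $1/(M+1)$ if the grid may depend on the data.

### A. Related Works

Classical discretization results give convergence and additive error bounds [3], [4]. Second-order bounds hold under smoothness [5], and for convex functions with well-placed breakpoints [6]. Their constants involve the length of the state interval and Lipschitz or curvature bounds. In contrast, our ratios depend on $M$ alone.

The closest relative guarantees are the approximation schemes of Halman, Nannicini, and Orlin [7] and of Halman and Nannicini [8]. They approximate the total cost of finite-horizon problems with independent inputs, and they choose breakpoints adaptively. The number of breakpoints grows with the horizon and with the logarithm of the data magnitudes. Our benchmark is the saving rather than the total cost. For this benchmark we remove both dependences, and our uniform-grid result also removes independence. Exact value functions for storage are studied in [9], and heuristic grid refinement in [10].

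Several of our tools are classical. The residual bounds in Lemma 2 go back to Odoni [11]. The square root arises from balancing a smoothing error against a grid error, as for monotone schemes [12]. Our quantile estimate is a variant of Koksma's inequality [13]. Our linear program combines the stationary formulation of Manne [14] with dominance constraints as in [15]. To our knowledge, the scale-free ratios are new, as is the observation that the grid points can be variables of such a program.

### B. Our Contributions

For finitely supported inputs and convex slot costs (Assumption 1), we establish the following.

- *Square-root Law for Fixed Grids*: From a half-full start, the uniform grid secures a fraction at least $1-2/\sqrt M$ of the optimal online saving for any input process. No fixed grid certifies more than $1-1/(2\sqrt M)$ on all i.i.d. instances. On the uniform grid, the controller itself can lose a fraction of order $1/\sqrt M$.
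- *Exact Law for Data-driven Grids*: For i.i.d. inputs with $N$ values, one linear program of size $\mathcal O(NM^2)$ finds a grid that secures $M/(M+1)$ of the optimal long-run saving. This is the best certifiable ratio.
- *Discounted Value Functions*: For i.i.d. inputs and every $\gamma$, some grid approximates the value function at every SoC to within $1/M$ of the largest discounted saving. No smoothness is needed.

Section II presents the model, and Section III the discretization. Sections IV and V treat fixed and data-driven grids. Section VI compares the guarantees, and Section VII concludes. All proofs are in the Appendix.

## II. System Models

We use the model of [1]. In slot $t$, the operator observes an input $q_t=(p_t^+,p_t^-,\hat w_t,w_t)$, consisting of the nonnegative surplus and shortage prices, the commitment, and the generation. It then moves the SoC from $x_t$ to $x_{t+1}=x_t+\Delta\in[0,C]$. The initial SoC is $x_1=C/2$.

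With efficiencies $\eta^+\le1\le\eta^-$, the delivered power is $g=w-\Delta/\eta^+$ for $0\le\Delta\le\eta^+w$, and $g=w-\Delta/\eta^-$ for $\Delta<0$. The penalty is
$$c(\hat w,g)=p^+(g-\hat w)^++p^-(\hat w-g)^+ .$$
The *saving* is the penalty avoided by using the storage:
$$r_q(\Delta)=c(\hat w,w)-c(\hat w,g).$$
We set $r_q(\Delta)=-\infty$ for forbidden actions.

*Assumption 1:* The inputs take finitely many values. Each $r_q$ is concave and piecewise linear on a closed interval containing $0$, and $r_q(0)=0$.

Let $L$ bound the absolute slopes of all $r_q$. None of our ratios depends on $L$ or on the number of input values.

*Remark:* If $w\le\hat w$, then $r_q$ is always concave. If $w>\hat w$, its slopes from left to right are $p^+/\eta^-$, $p^+/\eta^+$, and $-p^-/\eta^+$. Concavity therefore holds in each of three cases:

- the storage is lossless;
- curtailment is free, i.e., $p^+=0$;
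- discharging during a surplus is forbidden, like discharging at negative prices in [2].

Rate limits and linear degradation costs preserve concavity. We do not cover lossy storage that may discharge into a penalized surplus, which [1] permits.

For i.i.d. inputs, the optimal long-run saving is
$$J^*=\limsup_{T\to\infty}\frac1T\max_{\text{online policies}}\mathbb E\sum_{t=1}^Tr_{q_t}(x_{t+1}-x_t).$$
All guarantees refer to the input law supplied to the algorithm, such as the empirical law of a dataset. We do not study sampling error.

## III. Value Function Discretization: The Basics

### A. One-Shot Gain

Given a continuous function $V$ on $[0,C]$, the *one-shot controller* moves from $x$ to a maximizer $z$ in
$$\Gamma_V(x,q)=\max_{z\in[0,C]}\big\{r_q(z-x)+V(z)-V(x)\big\}. \tag{1}$$
Let $\Gamma_V^+$ and $\Gamma_V^-$ be the same maximum restricted to $z\ge x$ and $z\le x$, respectively. For i.i.d. inputs, omitting $q$ denotes the expectation over $q$.

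*Lemma 1 (Monotone Decomposition):* Let $V$ be concave and Lipschitz, and fix $q$.

(a) The function $V+\Gamma_V(\cdot,q)$ is concave. If $V$ is $L'$-Lipschitz with $L'\ge L$, then so is $V+\Gamma_V(\cdot,q)$.

(b) $\Gamma_V=\Gamma_V^++\Gamma_V^-$. The function $\Gamma_V^+(\cdot,q)$ is nonincreasing and vanishes at $C$. The function $\Gamma_V^-(\cdot,q)$ is nondecreasing and vanishes at $0$.

Part (b) is the source of all our scale-free bounds. It shows that the total variation of the gain is at most $\Gamma_V(0,q)+\Gamma_V(C,q)$, however large the capacity or the prices are.

### B. Interpolated Value Functions

A *grid* $Y$ with $M$ cells consists of nodes $0=y_0\le\dots\le y_M=C$. Let $I_Y$ denote linear interpolation at the nodes. Let $\mathcal V_Y$ be the set of continuous concave functions that are linear on each cell.

For a horizon $T$ and any input process, set $V_{T+1}=0$ and
$$V_t=I_Y\,\mathbb E\big[V_{t+1}+\Gamma_{V_{t+1}}(\cdot,q_t)\,\big|\,q_1,\dots,q_{t-1}\big]. \tag{2}$$
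In slot $t$ the controller uses $V_{t+1}$, which is known once $q_t$ is observed. For Markov inputs, $V_{t+1}$ depends on the history only through $q_t$.

For i.i.d. inputs, the stationary form of (2) asks for $V\in\mathcal V_Y$ and a constant $J_Y$ with
$$\Gamma_V(y_k)=J_Y,\qquad k=0,\dots,M. \tag{3}$$

*Lemma 2 (Certified Saving):*

(a) The controller based on (2) has expected total saving at least $V_1(x_1)$.

(b) For i.i.d. inputs and any concave Lipschitz $V$, the one-shot controller has long-run saving at least $\min_x\Gamma_V(x)$. Moreover, $J^*\le\max_x\Gamma_V(x)$.

(c) For i.i.d. inputs, (3) has a solution, and its constant is
$$J_Y=\max_{V\in\mathcal V_Y}\ \min_{x\in[0,C]}\Gamma_V(x).$$
Every solution attains this maximum, and (2) satisfies $V_1\ge TJ_Y-LC$.

In view of (b), we say that $V$ *certifies* the saving $\min_x\Gamma_V(x)$. Thus $J_Y\le J^*$ is both the saving computed on the grid and the best certificate in $\mathcal V_Y$.

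### C. Why Actions Must Stay Continuous

The scheme in [1, Eq. (35)] differs from (2) in allowing only moves between nodes when it computes the value function. It interpolates afterward. That scheme has no scale-free guarantee.

*Proposition 1:* Fix $M$, $\gamma\in(0,1)$, and $\varepsilon>0$. There is a lossless i.i.d. instance on which the one-shot controller built from [1, Eq. (35)] has long-run saving below $\varepsilon J^*$.

The repair is inexpensive. For $V\in\mathcal V_Y$, the maximum in (1) is attained where $z$ is a node, or where $z-x$ is a kink or endpoint of $r_q$. Only a few actions need to be added for each node and sample.

## IV. Value Function Discretization: Fixed Grids

Define
$$\rho_M=\frac{\sqrt{M+1}-1}{\sqrt{M+1}+1}>1-\frac{2}{\sqrt M}.$$

*Theorem 1 (Uniform Grid Guarantee):* Let Assumption 1 hold and let $y_k=kC/M$. For every horizon and every joint law of the inputs, $V_1(C/2)$ in (2) is at least $\rho_M$ times the optimal expected online saving from $C/2$. For i.i.d. inputs, $J_Y\ge\rho_MJ^*$.

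Hence $\lceil4/\varepsilon^2\rceil$ cells give relative loss at most $\varepsilon$, and the relative error does not accumulate over time. The theorem covers correlated, seasonal, and deterministic inputs. It also covers discounting, since $\gamma^{t-1}$ can be absorbed into the prices.

*Theorem 2 (Price of a Fixed Grid):* Fix $M$ and $\varepsilon>0$.

(a) For every grid $Y$ with $M$ cells, there is a lossless i.i.d. instance with
$$\frac{J_Y}{J^*}\le1-\frac1{2\sqrt M}+\varepsilon .$$

(b) For the uniform grid, there is a lossless i.i.d. instance on which every one-shot controller based on a solution of (3) has long-run saving at most
$$\Big(1-\frac{\sqrt M-4}{16M}+\varepsilon\Big)J^* .$$

The hard instances combine frequent small mismatches with rare large ones. The large ones reward holding the SoC near one target. To absorb the small ones, the grid model must spread the SoC over some number $n$ of nodes. This loses order $1/n$ on the small mismatches and order $n/M$ on the large ones.

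There is no conflict with additive $\mathcal O(1/M)$ bounds, because $Cp_{\max}$ is far larger than $J^*$ in these instances.

## V. Value Function Discretization: Data-Driven Grids

Throughout this section the inputs are i.i.d. They take $N$ values, with probabilities $\pi_i$ and savings $r_i$.

### A. Grid Design by Linear Programming

The usual stationary linear program fixes the SoC levels and optimizes their probabilities. We instead fix all $M+1$ probabilities to be equal and optimize the levels. Let $z_{k,i}\in[0,C]$ be the SoC reached from $y_k$ under input $i$:

$$
\begin{aligned}
\textbf{(QLP)}\quad\max_{y,z}\quad&\frac1{M+1}\sum_{k=0}^M\sum_{i=1}^N\pi_i\,r_i(z_{k,i}-y_k)\\
\text{s.t.}\quad&0=y_0\le y_1\le\dots\le y_M=C,\\
&\sum_{k,i}\pi_iz_{k,i}=\sum_ky_k, &&(4)\\
&\sum_{k,i}\pi_i(z_{k,i}-y_j)^+\le\sum_{k>j}(y_k-y_j),\quad 0<j<M. &&(5)
\end{aligned}
$$

Constraint (4) is the energy balance. Constraint (5) says that the SoC after a decision is no more dispersed, in convex order, than the SoC before it.

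The left side of (5) is jointly convex in $(y,z)$, and the right side is linear. The objective is jointly concave. Hence (QLP) is a linear program. In the model of Section II it has $\mathcal O(NM^2)$ variables and constraints, the same order as the number of constraints in the program of [1].

**Algorithm 1** Storage Control on a Data-Driven Grid

```
Input: samples with weights π_i; capacity C; number of cells M.
Grid Construction:
    Solve (QLP) and keep its nodes Y.
Value Function Construction:
    Solve (3) on Y, or run (2) on Y for a finite horizon.
Online Optimization:
    for t = 1, 2, ... do
        Observe q_t and move to a maximizer in (1).
    end for
```

### B. Theoretical Guarantees

*Theorem 3 (Exact Price of Discretization):* Let the inputs be i.i.d. and satisfy Assumption 1.

(a) The optimal value $\Phi$ of (QLP) and any optimal grid $Y$ satisfy
$$\frac M{M+1}J^*\le\Phi\le J_Y\le J^* .$$

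(b) For every $M$ and $\varepsilon>0$, there is a lossless instance on which every grid with $M$ cells has $J_Y/J^*\le M/(M+1)+\varepsilon$.

By Lemma 2, Algorithm 1 earns at least $M/(M+1)$ of the optimal long-run saving. One linear program also locates $J^*$ in the interval $[\Phi,(1+1/M)\Phi]$. The proof shows that a good grid consists of quantiles of the optimal long-run SoC distribution. The program achieves the same guarantee without knowing that distribution.

*Remark:* The capacity enters (QLP) linearly, so it can be a variable too. Let $C$ range over a bounded interval, and subtract an amortized cost $\kappa C$ from the objective. By Theorem 3(a), the resulting size and controller have net benefit at least $\max_C\{\tfrac M{M+1}J^*(C)-\kappa C\}$.

We finally turn to the discounted value function $F$ of [1]. Let $\bar c=\mathbb E\,c(\hat w,w)$ be the mean penalty without storage. Then $F=\bar c/(1-\gamma)-V^*$, where the discounted saving $V^*$ and its grid version $V^Y$ solve
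$$V^*=\gamma V^*+\Gamma_{\gamma V^*},\qquad V^Y=I_Y\big(\gamma V^Y+\Gamma_{\gamma V^Y}\big). \tag{6}$$
Both maps are $\gamma$-contractions. By Lemma 1, both solutions are concave and $L$-Lipschitz.

*Theorem 4 (Discounted Value Function):* Let the inputs be i.i.d. and satisfy Assumption 1, and let $\gamma\in(0,1)$.

(a) There is a grid $Y$ with $M$ cells such that
$$0\le V^*(x)-V^Y(x)\le\frac1M\max V^*\qquad\text{for all }x\in[0,C].$$

(b) Multiply all $\pi_i$ by $\gamma$, and add one input with probability $1-\gamma$ and saving $r\equiv0$ on $\mathbb R$. Any optimal grid of (QLP) for this instance satisfies $\max V^Y\ge\frac M{M+1}\max V^*$.

In the wind model, $\max V^*\le\bar c/(1-\gamma)$. Part (a) thus bounds the error in $F$ by $\bar c/(M(1-\gamma))$, with no dependence on $C$, $p_{\max}$, or $L_F$. It is an existence result. Part (b) is constructive, and it concerns $\min F$, the quantity used for storage sizing in [1].

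## VI. Numerical Comparison of the Guarantees

Table I evaluates the proved bounds on $J_Y/J^*$. These are worst-case values, not simulation results.

**TABLE I: Worst-Case Certified Fraction of the Optimal Saving**

| $M$ | Uniform grid, at least | Any fixed grid, at most | Data-driven grid, exactly |
|---|---|---|---|
| 5 | 0.420 | 0.777 | 5/6 ≈ 0.833 |
| 20 | 0.641 | 0.889 | 20/21 ≈ 0.952 |
| 100 | 0.819 | 0.950 | 100/101 ≈ 0.990 |

To certify 95% on every instance, 19 data-driven cells suffice. A fixed grid needs at least 100.

## VII. Conclusion

For convex slot costs, the number of cells needed for a given relative saving does not depend on the capacity, the prices, or the horizon. For i.i.d. inputs, certifying a fraction $1-\varepsilon$ takes $\Theta(\varepsilon^{-2})$ fixed cells, but exactly $\lceil1/\varepsilon\rceil-1$ cells chosen from the data.

Two questions remain open. Except for Theorem 2(b), our lower bounds for interpolated grids concern the certified saving, and the best controller with $M$ pieces may earn more than it certifies. We also have no corresponding result for nonconvex slot costs.

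## Appendix

### A. Proof of Lemma 1

(a) The function $W=V+\Gamma_V(\cdot,q)$ is a partial maximum of a jointly concave function, so it is concave.

Let $\Delta$ be optimal at $x$, and let $x'+\Delta'$ be the projection of $x'+\Delta$ onto $[0,C]$. Then $\Delta'$ lies between $0$ and $\Delta$, so it is allowed. Also, $x'+\Delta'$ lies between $x'+\Delta$ and $x+\Delta$. Hence
$$|\Delta-\Delta'|+|(x+\Delta)-(x'+\Delta')|=|x-x'|,$$
which gives $W(x')\ge W(x)-L'|x-x'|$.

(b) The function $\Delta\mapsto r_q(\Delta)+V(x+\Delta)-V(x)$ is concave and vanishes at $0$. It cannot be positive on both sides of $0$, so $\Gamma_V=\max(\Gamma_V^+,\Gamma_V^-)=\Gamma_V^++\Gamma_V^-$.

For $\Delta\ge0$, the increment $V(x+\Delta)-V(x)$ is nonincreasing in $x$. The set of feasible $\Delta\ge0$ shrinks as $x$ grows, and equals $\{0\}$ at $C$. This proves the claims for $\Gamma_V^+$. The argument for $\Gamma_V^-$ is symmetric. ∎

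### B. Proof of Lemma 2

Every feasible move satisfies
$$r_{q_t}(x_{t+1}-x_t)\le\Gamma_V(x_t,q_t)+V(x_t)-V(x_{t+1}), \tag{7}$$
with equality for the one-shot controller.

(a) The conditional expectation in (2) is concave, so it dominates its interpolant. Along the controller's trajectory, this gives
$$\mathbb EV_t(x_t)\le\mathbb E\big[r_{q_t}(x_{t+1}-x_t)+V_{t+1}(x_{t+1})\big].$$
Sum over $t$.

(b) Sum (7), using that $q_t$ is independent of $x_t$ and that $V$ is bounded.

(c) The $L$-Lipschitz members of $\mathcal V_Y$ with $V(0)=0$ form a compact convex set of finite dimension. By Lemma 1, the continuous map $V\mapsto I_Y(V+\Gamma_V)-\Gamma_V(0)$ preserves this set. Brouwer's theorem gives a fixed point, which solves (3).

Let $V$ be any solution. Then $\Gamma_V$ is concave on each cell, so $\min_x\Gamma_V(x)=J_Y$. For any $V'\in\mathcal V_Y$, the difference $V'-V$ attains its maximum at a node $y_k$. There, (1) gives $\Gamma_{V'}(y_k)\le\Gamma_V(y_k)=J_Y$. This proves the formula for $J_Y$.

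Finally, shift the $L$-Lipschitz solution so that $-LC\le V\le0$. The recursion (2) is monotone, so $V_1\ge V+TJ_Y$. ∎

### C. Proof of Proposition 1

Take $C=1$, $\theta\in(0,1/2)$, and $s\le\theta/(2M)$ with $1/(2s)$ an integer. There are three inputs:

- a surplus $(w,\hat w)=(s,0)$, with probability $\theta$;
- a cheap shortage $(w,\hat w)=(0,s)$, with probability $1-2\theta$;
- an expensive shortage $(w,\hat w)=(0,s)$, with probability $\theta$.

All prices equal $1$, except that $p^-=1/\theta$ for the expensive shortage.

A move between distinct nodes incurs a penalty of at least $1/M-s\ge s/\theta$, so staying minimizes the current penalty. A constant function therefore solves [1, Eq. (35)], and the solution is unique by contraction. The resulting controller serves both kinds of shortage whenever it can.

Let $u$ be the long-run mean of $\min(s,x_t)$. Energy balance gives $(1-\theta)u\le\theta s$. The controller saves at most $\theta s+(1-2\theta)u+u\le3\theta s$.

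A policy that stores every surplus and serves only expensive shortages makes the SoC a symmetric walk on the multiples of $s$. It is nonempty at least half of the time, so $J^*\ge s/2$. The ratio is at most $6\theta$, which is below $\varepsilon$ for small $\theta$. ∎

### D. Proof of Theorem 1

Rescale so that $C=1$. Put
$$h=\frac1M,\qquad \delta=\frac1{1+\sqrt{M+1}},\qquad\beta=\frac{\delta}{\delta+h}.$$
Then $\beta(1-\delta)=\rho_M$ and $\beta h/\delta=1-\beta$. Let $U$ be uniform on $[0,1]$, let $Z_x=(1-\delta)x+\delta U$, and define
$$\langle f\rangle_x=\beta\,\mathbb E_U(I_Yf)(Z_x)+\frac{1-\beta}2\big(f(0)+f(1)\big).$$
This is the mean of $f$ under a probability law on the nodes. For $x=1/2$, that law has mean $1/2$.

We claim that for every $V\in\mathcal V_Y$, every $q$, and every feasible move from $x$ to $x'$,
$$\langle V+\Gamma_V(\cdot,q)\rangle_x\ge\langle V\rangle_{x'}+\rho_M\,r_q(x'-x). \tag{8}$$

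Write $\Gamma=\Gamma_V(\cdot,q)$. The move from $Z_x$ to $Z_{x'}$ is feasible. By concavity and $r_q(0)=0$, it saves at least $(1-\delta)r_q(x'-x)$. Thus
$$\Gamma(Z_x)\ge(1-\delta)r_q(x'-x)+V(Z_{x'})-V(Z_x). \tag{9}$$

On the cell $[y_k,y_{k+1}]$, monotonicity gives $\Gamma^+-I_Y\Gamma^+\le\Gamma^+(y_k)-I_Y\Gamma^+$. The right side is nonnegative, and its integral over the cell is $\frac h2(\Gamma^+(y_k)-\Gamma^+(y_{k+1}))$. These integrals sum to $\frac h2\Gamma(0)$. The same argument for $\Gamma^-$ gives $\frac h2\Gamma(1)$. Since $Z_x$ has density at most $1/\delta$,
$$\mathbb E_U\Gamma(Z_x)\le\mathbb E_U(I_Y\Gamma)(Z_x)+\frac h{2\delta}\big(\Gamma(0)+\Gamma(1)\big).$$
Multiplying by $\beta$ gives $\beta\,\mathbb E_U\Gamma(Z_x)\le\langle\Gamma\rangle_x$. Together with (9) and $I_YV=V$, this proves (8).

Now let $x_t$ follow an optimal online policy. It is determined by $q_1,\dots,q_{t-1}$, and $\langle\cdot\rangle_{x_t}$ uses only node values. Hence (2) and (8) yield
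$$\mathbb E\langle V_t\rangle_{x_t}\ge\mathbb E\langle V_{t+1}\rangle_{x_{t+1}}+\rho_M\,\mathbb E\,r_{q_t}(x_{t+1}-x_t).$$
Sum over $t$, and use $V_1(1/2)\ge\langle V_1\rangle_{1/2}$ from Jensen's inequality.

For i.i.d. inputs, apply (8) along the same trajectory to a solution $V$ of (3). Then $\mathbb E\langle\Gamma_V(\cdot,q_t)\rangle_{x_t}=J_Y$. Summing, dividing by $T$, and letting $T\to\infty$ gives $J_Y\ge\rho_MJ^*$. ∎

### E. The Hard Instances

Take $C=1$ and lossless storage. Fix $a\in[0,1]$ and $s\in(0,1/4]$. Put
$$\delta=\sqrt s,\qquad\theta=s^2,\qquad\sigma=(\tfrac12-\theta)s,\qquad P=\sigma/\theta .$$
The instance $\mathcal I(a,s)$ has four inputs.

| Input | Probability | $(p^+,p^-,\hat w,w)$ | $r(\Delta)$ | Domain |
|---|---|---|---|---|
| Small surplus | $\frac12-\theta$ | $(0,0,0,s)$ | $0$ | $\Delta\le s$ |
| Small shortage | $\frac12-\theta$ | $(0,1,s,0)$ | $\min(-\Delta,s)$ | $\Delta\le0$ |
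| Large surplus | $\theta$ | $(P,0,0,1-a)$ | $P\Delta$ | $\Delta\le1-a$ |
| Large shortage | $\theta$ | $(0,P,a,0)$ | $P\min(-\Delta,a)$ | $\Delta\le0$ |

The instance $\mathcal I_0(s)$ has only the two small inputs, each with probability $1/2$. For it we put $\sigma=s/2$.

*Lemma 3:*

(a) $J^*\ge\sigma(2-8\delta)$ in $\mathcal I(a,s)$, and $J^*\ge\sigma(1-\delta)$ in $\mathcal I_0(s)$.

(b) Let $Y$ have distinct nodes, and let $V\in\mathcal V_Y$ have slope $\lambda_k$ on $[y_{k-1},y_k]$. Put $\lambda_0=+\infty$ and $\lambda_{M+1}=-\infty$. Let $\bar\lambda_k$ be the projection of $\lambda_k$ onto $[0,1]$, and let $d_k=\bar\lambda_k-\bar\lambda_{k+1}$. Then $d_k\ge0$ and $\sum_{k=0}^Md_k=1$. Whenever $d_k>0$,
$$\Gamma_V(y_k)\le\sigma\big(2-d_k-|y_k-a|\big)+\theta\quad\text{in }\mathcal I(a,s), \tag{10}$$
$$\Gamma_V(y_k)\le\sigma(1-d_k)\quad\text{in }\mathcal I_0(s). \tag{11}$$

*Proof:* Serving the two large inputs as far as possible from SoC $x$ saves, in expectation,
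$$\sigma\big[\min(x,a)+\min(1-x,1-a)\big]=\sigma\big(1-|x-a|\big). \tag{12}$$

(a) Let $a'$ be the projection of $a$ onto $[\delta,1-\delta]$; for $\mathcal I_0(s)$, take $a'=1/2$. Define
$$V(x)=\frac x2-\frac{(x-a')^2}{2\delta},\qquad\lambda=V'(x).$$
If $\lambda>0$, then $x<1-\delta/2\le1-s$. Charging $s$ in a small surplus is then feasible and gains $s(\lambda-\delta/2)$. If $\lambda<1$, then $x>s$, and serving a small shortage gains $s(1-\lambda-\delta/2)$. The small inputs therefore contribute at least $\sigma[\lambda^++(1-\lambda)^+-\delta]$ to $\Gamma_V(x)$. Moreover,
$$\lambda^++(1-\lambda)^+=\max\Big(1,\frac12+\frac{|x-a'|}\delta\Big)\ge\max\Big(1,\,1+|x-a'|-\frac\delta2\Big).$$
By Lemma 2(b), this settles $\mathcal I_0(s)$.

The oscillation of $V$ is at most $1/\delta$. By (12), the large inputs contribute at least $\sigma(1-|x-a'|-\delta)-2\theta/\delta$. Since $\sigma\ge7s/16$,
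$$\Gamma_V(x)\ge\sigma(2-\tfrac52\delta)-2s\delta\ge\sigma(2-8\delta).$$

(b) The first two claims follow from concavity and telescoping. Suppose $d_k>0$. Then $\lambda_k>0$ and $\lambda_{k+1}<1$. Discharging from $y_k$ thus lowers $V$ at rate at least $\bar\lambda_k$, and charging raises it at rate at most $\bar\lambda_{k+1}\le1$.

A small surplus gains at most $s\bar\lambda_{k+1}$, and a small shortage at most $s(1-\bar\lambda_k)$. This gives (11). The large inputs contribute at most (12), plus $\theta$ for the possible increase of $V$ in a large surplus. This gives (10). ∎

### F. Proof of Theorem 2

(a) Rescale to $C=1$. Merging repeated nodes lowers $M$ and only strengthens the bound, so assume that the nodes are distinct. Put $e=1/\sqrt M$.

The integral of $(e-|y_k-a|)^+$ over $a\in[0,1]$ is at most $e^2$, and at most $e^2/2$ for the two end nodes. The total is at most $Me^2=1$. Hence some $a$ satisfies
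$$\sum_k\big(e-|y_k-a|\big)^+\le1.$$

Let $V$ solve (3) for $\mathcal I(a,s)$. Some node with $d_k>0$ has $d_k+|y_k-a|\ge e$, since otherwise $\sum_kd_k<1$. By (10), $J_Y\le\sigma(2-e)+\theta$. Divide by the bound in Lemma 3(a) and let $s\to0$, so that $\delta\to0$ and $\theta/\sigma\to0$.

(b) Use $\mathcal I(1,s)$ with $1/(Ms)$ an integer, and let $V$ solve (3). Theorem 1 and Lemma 3 give
$$d_k\le2(1-\rho_M)+8\delta+\theta/\sigma\le4/\sqrt M$$
for all small $s$. At least $\sqrt M/4$ nodes therefore have $d_k>0$. The lowest of them, $y_*$, satisfies $1-y_*\ge(\sqrt M-4)/(4M)$.

All slopes to the right of $y_*$ are below $1$. After a small shortage, every maximizer in (1) is consequently at most $\max(x-s,y_*)$. A small surplus raises the SoC by at most $s$, and the other inputs cannot raise it.

By induction, $x_t$ is at most the lazy symmetric walk with steps $\pm s$ that is driven by the small inputs, started at $1$, and clipped to $[y_*,1]$. The stationary law of this walk is uniform, with mean $(1+y_*)/2$.

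The expected saving in slot $t$ is at most $\sigma+\sigma\,\mathbb Ex_t$. The long-run saving is thus at most $\sigma\big(2-(1-y_*)/2\big)$. Divide by the bound in Lemma 3(a) and let $s\to0$. ∎

### G. Proof of Theorem 3

(a) The proof has three steps.

*Step 1: A long-run SoC law.* Choose horizons $T_n$ along which the limit superior defining $J^*$ is attained. Let $G_n$ be the time average of the laws of $x_1,\dots,x_{T_n}$ under an optimal policy. A subsequence converges weakly to a law $G$ on $[0,C]$.

For concave Lipschitz $V$, the function $\Gamma_V$ is continuous by Lemma 1. Summing (7) and passing to the limit gives
$$J^*\le\int\Gamma_V\,dG\qquad\text{for every such }V. \tag{13}$$

*Step 2: The quantile grid.* Let $Q$ be the quantile function of $G$. Define $\tilde Y$ by $\tilde y_0=0$, $\tilde y_M=C$, and $\tilde y_k=Q(k/M)$ for $0<k<M$. For $k/M<u<(k+1)/M$, we have $\tilde y_k\le Q(u)\le\tilde y_{k+1}$. Lemma 1(b) gives
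$$\Gamma_V(Q(u))\le\Gamma_V^+(\tilde y_k)+\Gamma_V^-(\tilde y_{k+1}).$$
Integrate over $u$, and use $\Gamma_V^+(C)=\Gamma_V^-(0)=0$. With (13), this yields
$$MJ^*\le\sum_{k=0}^M\Gamma_V(\tilde y_k)\qquad\text{for every concave Lipschitz }V. \tag{14}$$

*Step 3: Duality.* Fix a grid $Y$, and let $\Phi(Y)$ be the optimum of (QLP) over $z$ alone. This program is bounded, and $z_{k,i}=y_k$ is feasible.

Attach a multiplier $b_0/(M+1)$ to (4) and multipliers $b_j/(M+1)\ge0$ to (5). Put
$$V(z)=b_0z-\sum_{j=1}^{M-1}b_j(z-y_j)^+ .$$
Up to additive constants, these functions are exactly the members of $\mathcal V_Y$. Since $\sum_{k>j}(y_k-y_j)=\sum_k(y_k-y_j)^+$, the Lagrangian is
$$\frac1{M+1}\sum_{k,i}\pi_i\big[r_i(z_{k,i}-y_k)+V(z_{k,i})-V(y_k)\big].$$
Strong duality for linear programs gives
$$\Phi(Y)=\min_{V\in\mathcal V_Y}\frac1{M+1}\sum_{k=0}^M\Gamma_V(y_k).$$
Inserting a solution of (3) shows that $\Phi(Y)\le J_Y$ for every grid. By (14), $\Phi(\tilde Y)\ge\frac M{M+1}J^*$. Since $\Phi=\max_Y\Phi(Y)$ and $J_Y\le J^*$, part (a) follows.

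(b) Use $\mathcal I_0(s)$. Take any grid, merge repeated nodes, and let $V$ solve (3). There are at most $M+1$ nodes, so some $d_k\ge1/(M+1)$. By (11), $J_Y\le\sigma M/(M+1)$, while $J^*\ge\sigma(1-\sqrt s)$. Let $s\to0$. ∎

### H. Proof of Theorem 4

(a) Fix a grid, and write $V=V^Y$ and $\Gamma=\Gamma_{\gamma V}$. By (6), $\Gamma(y_k)=(1-\gamma)V(y_k)$. For the cell $[y_{j-1},y_j]$, define
$$A_j=\Gamma^+(y_{j-1})-\Gamma^+(y_j),\qquad B_j=\Gamma^-(y_j)-\Gamma^-(y_{j-1}),\qquad e_j=\max(A_j,B_j).$$
For $x$ in this cell, Lemma 1(b) gives
$$\Gamma(x)\le\Gamma^+(y_{j-1})+\Gamma^-(y_j)=\Gamma(y_{j-1})+B_j=\Gamma(y_j)+A_j .$$
Since $V$ is linear and $\Gamma$ is concave on the cell, it follows that
$$0\le\gamma V(x)+\Gamma(x)-V(x)\le e_j. \tag{15}$$

Let $y_*$ be a node that maximizes $V$. We have $B_j-A_j=(1-\gamma)(V(y_j)-V(y_{j-1}))$. Thus $e_j=B_j$ to the left of $y_*$, and $e_j=A_j$ to its right. Telescoping gives
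$$\sum_{j=1}^Me_j=\Gamma^-(y_*)+\Gamma^+(y_*)=(1-\gamma)\max V. \tag{16}$$

It remains to make the $e_j$ equal. We first check that they depend continuously on the cell lengths $h_j=y_j-y_{j-1}$. Moving every node by at most $d$ changes the interpolant of an $L$-Lipschitz function by at most $2Ld$. By contraction, it changes $V^Y$ by at most $2Ld/(1-\gamma)$. The gains $\Gamma^\pm$ are continuous in $V$. They are also uniformly Lipschitz in $x$, by Lemma 1(a) applied to $r_q$ restricted to a half-line. Hence each $e_j$ is continuous. Clearly $e_j=0$ when $h_j=0$.

Let $\bar e$ be the mean of the $e_j$, and let $S=\sum_j(\bar e-e_j)^+$. By Brouwer's theorem, the map
$$h_j\mapsto C\,\frac{h_j+(\bar e-e_j)^+}{C+S}$$
has a fixed point on the simplex $\{h\ge0:\sum_jh_j=C\}$. There, $Sh_j=C(\bar e-e_j)^+$ for all $j$. If $S>0$, some $j$ has $e_j>\bar e\ge0$. This forces $h_j=0$ and hence $e_j=0$, a contradiction.

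All $e_j$ are therefore equal at the fixed point, and by (16) they equal $(1-\gamma)\max V/M$. Monotonicity and contraction of the Bellman map now turn (15) into
$$0\le V^*-V\le\frac{\max V}M\le\frac{\max V^*}M .$$

(b) In the modified instance, the gain of $\gamma V^Y$ at a node is
$$\gamma\,\Gamma_{\gamma V^Y}(y_k)+(1-\gamma)\gamma\big(\max V^Y-V^Y(y_k)\big)=\gamma(1-\gamma)\max V^Y .$$
By Lemma 2(c), this constant is the modified instance's $J_Y$. The same calculation for $\gamma V^*$ holds at every $x$. By Lemma 2(b), the modified instance has $J^*=\gamma(1-\gamma)\max V^*$. Theorem 3(a) completes the proof. ∎
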